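# The worst-case price of discrepancy principles for Poisson inverse problems over convex classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** A discrepancy principle accepts those functions whose images agree with the data up to the noise level. With deterministic noise, every accepted member of a given class is an optimal solution up to a factor of two. We determine how much of this guarantee survives with Poisson noise, when the discrepancy can be designed freely and redesigned $r-1$ times. For operators with degree of ill-posedness $b$, the answer is the fraction
$$\kappa_r=\frac{r(2b+1)}{r(2b+1)+1}$$
of the minimax exponent. On every bounded convex class whose observed intensities are comparable to that of a constant signal, some $r$-stage principle guarantees any smaller fraction, adaptively over nested classes. Under a wavelet–vaguelette condition, specially constructed convex classes show that no larger fraction can be guaranteed with jointly convex discrepancies calibrated by their means. In the Spektor–Lord–Willis problem, the fractions are $3/4,\ 6/7,\ 9/10,\dots$. The results concern statistical accuracy, and the constructed procedure is not computationally efficient.

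**MSC2020 subject classifications:** Primary 62G05; secondary 62C20, 65J20, 45Q05.

**Keywords and phrases:** Poisson inverse problems, discrepancy principle, optimal recovery, minimax rates, adaptive estimation.

## 1. Introduction

Suppose that we observe a Poisson process $\Pi_{ng}$ on $(\mathcal Y,\mu_Y)$ with intensity function $ng$, where $n$ is known and
$$g(y)=(\mathcal Kf)(y)=\int K(x,y)f(x)\,d\mu_X(x),\qquad K\ge 0. \tag{1}$$
The unknown function $f$ belongs to a convex class $\mathcal F\subset L^2(\mathcal X,\mu_X)$. The benchmark for its estimation is the minimax risk
$$R_n(\mathcal F):=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2 .$$

The deterministic version of this problem has a universal solution. If the data $z$ are within distance $\delta$ of $\mathcal Kf$, one may take any member of $\mathcal F$ whose image is within $\delta$ of $z$. The error is at most the largest diameter of a set of such functions, and no method can guarantee less than half of that diameter. This fact, valid for all operators and classes, underlies Morozov's discrepancy principle (DP); see [10].

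With Poisson data, one first has to decide how the discrepancy should be measured. Bertero et al. [3] use the Kullback–Leibler divergence of binned counts. Mika and Szkutnik [19] pre-condition equation (1) with $\mathcal K^*$ and use the $L^2$ norm. Under a source condition of order $\nu$, they obtain the rate $n^{-\nu/(\nu+2)}$, which is the deterministic rate of the pre-conditioned equation and is generally slower than the minimax one. They suggest weighted norms and less smoothed residuals as remedies. This raises a question about the method as a whole. If the pre-conditioner and the norm are chosen as well as possible, does the discrepancy principle become a universal solution of Poisson inverse problems?

Several results point towards a positive answer. With Gaussian noise, reduction to a deterministic problem is optimal up to constants for linear functionals on convex classes [7], and up to logarithms for de-noising over Besov balls [8]. The polyhedral estimates of Juditsky and Nemirovski [14] use an optimized pre-conditioner and the maximum norm. They are defined for Poisson data as well, and are nearly minimax in the Gaussian case for a large family of symmetric convex sets. Adaptation over unions of convex sets is treated in [15]. For discrepancy rules attached to particular regularization methods, see [5, 12, 13, 21]. Lower bounds such as those in [4, 22] concern specified residuals or sequential access to singular components. We know of no result that identifies the best guarantee over all discrepancies.

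In this article, we show that the answer is negative and find the exact worst-case loss. We also allow the discrepancy to be redesigned after a pilot solution has been found, as in reweighted least squares, with $r$ stages in total. Let $b$ be the degree of ill-posedness.

- For every bounded convex class with intensities comparable to $\mathcal K1$, an $r$-stage DP needs an experiment of size at most about $n^{1+1/(r(2b+1))}$ to guarantee the accuracy that the best estimator has at size $n$ (Theorem 1).
- For every operator satisfying a wavelet–vaguelette condition, this exponent cannot be reduced in general, whatever convex discrepancies are used (Theorem 2).

In the worst case, therefore, each additional stage brings a polynomial gain, and no fixed number of stages is enough. The lower bound concerns what passing the discrepancy tests guarantees. It does not exclude that a particular accepted function is accurate for other reasons.

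The multi-stage setting is related to the statistical query model of Kearns [17]. Adaptive queries are known to be more powerful there than non-adaptive ones when the number of queries is limited [16]. Here any number of linear statistics may be used, and the only restriction is their joint noise level.

Our proofs borrow several ideas. Fano's inequality is used to bound local entropy, as in [24]. A reference point is improved repeatedly, as in [11]. Candidates are penalized by code length, as in [2], and are averaged in order to exploit curvature, as in [1]. The lower bound uses small-bias linear codes [20].

## 2. Discrepancy principles with several stages

We assume that $\mu_X$ is finite, that $L^2(\mu_X)$ is separable, and that $g_*:=\mathcal K1$ is positive and integrable. The norm matched to the Poisson noise is
$$\|g\|_*^2:=\int g^2/g_*\,d\mu_Y .$$
For $A\ge1$, a class $\mathcal F$ is called *$A$-admissible* if it is convex and all its members satisfy
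$$\|f\|\le A,\qquad A^{-1}g_*\le\mathcal Kf\le Ag_* . \tag{2}$$
Every convex class of functions uniformly bounded away from zero and infinity is admissible with some $A$.

By *data* we mean a non-negative measure $z$ on $\mathcal Y$ that either has finite support or has a density bounded by a multiple of $g_*$. Densities are identified with measures, and $\langle\varphi,z\rangle:=\int\varphi\,dz$.

**DEFINITION 1.** *A discrepancy is a non-negative function of the form*
$$\Delta(z,g)=\sup_{i\in\mathbb N}\{\langle\varphi_i,z\rangle-\langle\chi_i,g\rangle-c_i\},\qquad \varphi_i,\chi_i\in L^1(g_*d\mu_Y),\quad c_i\in\mathbb R,$$
*such that $\Delta(g,g)=0$ for all non-negative $g$ bounded by a multiple of $g_*$. It is a seminorm discrepancy if $\Delta(z,g)=\sup_i|\langle\varphi_i,z-g\rangle|$. It is calibrated for $\mathcal F$ at size $m$ if*
$$\mathbb E\,\Delta(m^{-1}\Pi_{m\mathcal Kf},\mathcal Kf)\le1\quad\text{for all }f\in\mathcal F .$$

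The supremum representation is a form of joint convexity. Seminorm discrepancies include the pre-conditioned residual $\|\mathcal K^*(z-g)\|$ of [19], its weighted versions, multiresolution norms and the contrasts of [14]. The binned Kullback–Leibler divergence is obtained with step functions $\varphi_i$ and $\chi_i=e^{\varphi_i}-1$. We scale discrepancies so that the threshold equals one. Calibration then means that the threshold is not below the noise level.

By random thinning, $\Pi_{ng}$ splits into $r$ independent processes of size $m:=n/r$. Divided by $m$, they provide the data $z_1,\dots,z_r$ for the consecutive stages.

**DEFINITION 2.** *An $r$-stage DP for $\mathcal F$ is a rule that selects, for $j=1,\dots,r$, a discrepancy $\Delta_j$ calibrated for $\mathcal F$ at size $n/r$. The choice of $\Delta_j$ may depend on $z_1,\dots,z_{j-1}$. The set of accepted functions is*
$$\mathcal A(z_1,\dots,z_r):=\{f\in\mathcal F:\ \Delta_j(z_j,\mathcal Kf)<1,\ j=1,\dots,r\}.$$
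*The best accuracy that $r$ stages can guarantee is*
$$W_{n,r}(\mathcal F):=\inf\ \sup_{z_1,\dots,z_r}\operatorname{diam}^2\mathcal A(z_1,\dots,z_r),$$
*where the infimum is over all $r$-stage DPs.*

For $r=1$ and a seminorm discrepancy, the supremum is the usual squared modulus of continuity, up to a constant factor. In general, $W_{n,r}/4$ is a lower bound for any bound on the squared error whose only premise is that the true function passes the tests. This holds whichever regularization method produces the estimate.

## 3. Adaptive rates of convergence with $r$ stages

The degree of ill-posedness is measured in the norm $\|\cdot\|_*$.

**Assumption 1:** The operator $\mathcal K:L^2(\mu_X)\to L^2(g_*^{-1}d\mu_Y)$ has singular values $\sigma_i=O(i^{-b})$, where $b\ge 0$. For $b=0$, only boundedness is required.

By the Cauchy–Schwarz inequality, the case $b=0$ covers all kernels with $\sup_x\int K(x,y)\,d\mu_Y(y)<\infty$. In particular, $\mathcal K$ need not be a Hilbert–Schmidt operator. Put
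$$\kappa_r:=\frac{r(2b+1)}{r(2b+1)+1}.$$

**THEOREM 1.** *Let Assumption 1 hold, and fix $r\ge1$, $A\ge1$ and $0<\kappa<\kappa_r$. There are constants $C$ and $n_0$, depending only on $\mathcal K,r,A,\kappa$, with the following property. For $n\ge n_0$ and any $A$-admissible classes $\mathcal F_1\subset\dots\subset\mathcal F_S$ with $S\le n$, there is an $r$-stage DP for $\mathcal F_S$, using only seminorm discrepancies, such that*

1. *for all data and all $s\le S$,*
$$\operatorname{diam}^2\big(\mathcal A(z_1,\dots,z_r)\cap\mathcal F_s\big)\le C\,R_{n^\kappa}(\mathcal F_s);$$
2. *the true function $f\in\mathcal F_S$ is accepted with probability at least $1-n^{-2}$.*

*In particular, $W_{n,r}(\mathcal F)\le CR_{n^\kappa}(\mathcal F)$ for every $A$-admissible $\mathcal F$.*

Following Morozov's prescription, let $\hat f$ be an accepted function from the smallest class that contains one, or a fixed element of $\mathcal F_1$ if nothing is accepted. If the true $f\in\mathcal F_s$ is accepted, then both $f$ and $\hat f$ lie in $\mathcal A\cap\mathcal F_s$. Hence
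$$\sup_{f\in\mathcal F_s}\mathbb E\|\hat f-f\|^2\le CR_{n^\kappa}(\mathcal F_s)+4A^2n^{-2}\qquad\text{for all }s\le S. \tag{3}$$
This is a bound for the $L^2$ risk, and $\hat f$ does not use the knowledge of $s$. Since $\kappa_r\to1$, a fixed number of stages suffices for any prescribed fraction, smaller than one, of the minimax exponent.

The proof needs no formula for the minimax risk. The mere existence of a good estimator at size $N=n^\kappa$ implies that any inaccurate pilot solution can be improved, with a gain in fit proportional to the number of bits needed to describe the improvement. About $N^{1/(2b+1)}$ bits are missing at the start, and each stage divides this number by almost $n/N$.

## 4. Sharpness of the rates

For the converse, we need a family of localized functions on which the operator has degree exactly $b$. The following condition is of the wavelet–vaguelette type [9]. The family need not be complete.

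**Assumption 2:** There are constants $b,c,C>0$, an orthonormal system $\{\psi_{jl}:j\ge j_0,\ 1\le l\le2^j\}$ in $L^2(\mu_X)$, and functions $\eta_{jl}$ on $\mathcal Y$ with $\langle\eta_{jl},\mathcal Kf\rangle=\langle\psi_{jl},f\rangle$ for bounded $f$, such that
$$\sum_l|\psi_{jl}|\le C2^{j/2},\qquad \sum_l|\mathcal K\psi_{jl}|\le C2^{(1/2-c)j}g_*, \tag{4}$$
and, for all real coefficients $a_l$,
$$\Big\|\sum_la_l\mathcal K\psi_{jl}\Big\|_*^2\le C2^{-2bj}\sum_la_l^2,\qquad \int\Big(\sum_la_l\eta_{jl}\Big)^2g_*\,d\mu_Y\le C2^{2bj}\sum_la_l^2. \tag{5}$$

### 4.1. A lower bound for all convex discrepancies

**THEOREM 2.** *Let Assumption 2 hold, and fix $r\ge1$ and $\kappa>\kappa_r$. There are $a,c_0>0$ and a compact convex class $\mathcal F$ of functions with values in $[1/2,3/2]$ such that*
$$R_n(\mathcal F)=O(n^{-a}),\qquad\text{but}\qquad W_{n,r}(\mathcal F)\ge c_0n^{-\kappa a}\quad\text{for all large }n.$$
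*More precisely, let $\tau\in(0,1]$ and let $n$ exceed a bound depending on $\tau$. For every $r$-stage DP there are $f_1,\dots,f_{r+1}\in\mathcal F$ such that, for the data $z_j=\mathcal Kf_j$,*
$$\Delta_j(\mathcal Kf_j,\mathcal Kf_l)<\tau\quad(1\le j<l\le r+1),\qquad \|f_{r+1}-f_r\|^2\ge c_0n^{-\kappa a}. \tag{6}$$

The class does not depend on $n$. It is built from patterns at $r+1$ resolution levels, each of which modulates the preceding one. A finer pattern is easy to find once the coarser one is known, because few possibilities remain. A discrepancy chosen without that knowledge has to monitor all possibilities at once, and its noise level then hides the finer pattern.

To combine the theorems, define the exponents
$$a(\mathcal F):=\liminf_{n\to\infty}\frac{-\log R_n(\mathcal F)}{\log n},\qquad a_r(\mathcal F):=\liminf_{n\to\infty}\frac{-\log W_{n,r}(\mathcal F)}{\log n}.$$

**COROLLARY 1.** *If Assumptions 1 and 2 hold with the same $b>0$, then for every $r\ge1$*
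$$\inf_{\mathcal F}\frac{a_r(\mathcal F)}{a(\mathcal F)}=\frac{r(2b+1)}{r(2b+1)+1},$$
*where $\mathcal F$ ranges over admissible classes with $0<a(\mathcal F)<\infty$. Moreover, for every $r$ there is an admissible class with $a_r(\mathcal F)<a_{r+1}(\mathcal F)$.*

Indeed, Theorem 1 gives $a_r(\mathcal F)\ge\kappa_ra(\mathcal F)$ for every admissible class. The class in Theorem 2 satisfies $a_r(\mathcal F)\le\kappa a\le\kappa\, a(\mathcal F)$. For the last assertion, take $\kappa\in(\kappa_r,\kappa_{r+1})$.

### 4.2. Estimated noise levels and typical samples

Since $\tau$ in (6) is arbitrary, lowering the thresholds by a constant factor does not help. Neither does estimating the noise level as in [19]. The estimator of the squared noise level used there is a positive linear functional of the data. For the data in (6), it is therefore at least one third of the largest squared noise level over $\mathcal F$.

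For seminorm discrepancies, the obstruction also appears in typical Poisson samples. Suppose that $\Delta_j$ is chosen on the basis of pilot solutions accepted at the earlier stages, as in the proof of Theorem 1. The proof of Theorem 2 uses only that $\Delta_j$ is a function of $f_1,\dots,f_{j-1}$, so it applies with these functions as the pilots.

Let $f_{r+1}$ be the true function, and suppose that it passes all tests on the observed data with a margin: $\Delta_j(z_j,\mathcal Kf_{r+1})\le1-2\tau$. By (6) and the triangle inequality, each $f_l$ then passes the first $l$ tests on the same data. Thus $f_1,\dots,f_r$ is a legitimate run of the procedure, and it ends with squared error at least $c_0n^{-\kappa a}$. If $\tau=1/4$ and the thresholds are at least $4r$ times the mean discrepancies, Markov's inequality shows that the margin holds with probability at least $1/2$.

## 5. Examples

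*The Spektor–Lord–Willis problem.* In the formulation used in [19, Sec. 5], the operator is $(\mathcal Kf)(y)=2\int_y^1f(x)x\,dx$, with the measures $x\,dx$ and $y\,dy$ on $[0,1]$. In the variables $s=1-x^2$ and $t=1-y^2$, it becomes $(\mathcal Kf)(t)=\int_0^tf(s)\,ds$. Both measures become multiples of the Lebesgue measure, and $g_*(t)=t$.

Let $t_l=(l/k)^2$, and suppose that $h$ has mean zero on every interval $I_l=[t_{l-1},t_l]$, $l\le k$. By the Cauchy–Schwarz inequality,
$$\int_{I_l}\frac{(\mathcal Kh)^2(t)}{t}\,dt\le\frac{|I_l|^2}{t_l}\int_{I_l}h^2\le\frac4{k^2}\int_{I_l}h^2 .$$
Hence $\sigma_{k+1}\le2/k$, and Assumption 1 holds with $b=1$.

For Assumption 2, take $2^j$ continuously differentiable Daubechies wavelets of level $j+j_1$ supported in $[1/2,1]$, with $j_1$ fixed and large. Put $\eta_{jl}=-\psi_{jl}'$. The primitives $\mathcal K\psi_{jl}$ are supported in the same intervals as the wavelets, and these intervals have bounded overlap. This gives (4) and (5) with $b=c=1$.

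Consequently, $\kappa_r=3r/(3r+1)$. In the worst case, the best one-stage DP needs an experiment of size about $n^{4/3}$ to guarantee what the best estimator achieves at size $n$.

*Circular deconvolution.* Let $\mathcal K$ be the convolution with a probability density $p$ on the circle. Suppose that $|\hat p(k)|\asymp(1+|k|)^{-b}$ and $\|p(\cdot+s)-p\|_1=O(|s|^c)$ for some $b>0$ and $0<c<1$. Wrapped gamma densities provide examples for every $b>0$. Here $g_*=1$, so Assumption 1 holds.

Periodized Meyer wavelets of level $j$ satisfy the first bound in (4). Their frequencies are of order $2^j$, which gives (5). For the second bound in (4), subtract from $p$ its convolution with a smooth low-pass kernel whose spectrum lies just below those frequencies. This leaves $\mathcal K\psi_{jl}$ unchanged, and the difference has $L^1$ norm $O(2^{-cj})$.

Corollary 1 thus applies. As $b\searrow0$, a one-stage DP may lose almost half of the minimax exponent.

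## 6. Summary and conclusions

For operators satisfying Assumptions 1 and 2, and over admissible convex classes, the worst-case cost of replacing Poisson noise by $r$ successive discrepancy bounds is the fraction $1/(r(2b+1)+1)$ of the minimax exponent. No choice of pre-conditioner, weights or convex divergence removes this cost. Redesigning the discrepancy around pilot solutions reduces it, and adaptation over nested classes does not increase it.

The extremal classes are specially constructed and have small minimax exponents. On particular classes, such as source ellipsoids, a well-chosen single discrepancy may do better than the worst case. The discrepancies in Theorem 1 involve very many test functions, and it would be useful to find tractable ones for specific shape constraints. The sharp fraction for classes that violate the lower bound on the intensities in (2) remains open.

## 7. Proofs

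We write $C$ for constants that do not depend on $n$ and may change from line to line. The first lemma is the basis of the upper bound, and the second one of the lower bound.

For a size $N\ge1$, put $|h|:=\sqrt N\|\mathcal Kh\|_*$, and let $(\cdot,\cdot)$ be the corresponding semi-inner product. The *gain* of passing from $v$ to $w$, when the target is $f$, is
$$\Gamma_f(v,w):=|f-v|^2-|f-w|^2=2(f-v,w-v)-|w-v|^2 .$$

**LEMMA 1.** *Let $\mathcal F$ be $A$-admissible with $\varepsilon:=3R_N(\mathcal F)^{1/2}>0$. For an integer $J\ge1$, put*
$$G:=\max\Big\{2,\Big(4A^3N\int g_*\,d\mu_Y\Big)^{1/J}\Big\},\qquad\lambda:=\frac1{8AG\log(2eJ)} .$$
*For every $v\in\mathcal F$ there is a finite list of pairs $(w,\ell)\in\mathcal F\times[1,\infty)$ with $\sum e^{-\ell}\le1/2$ and with the following property. If $f\in\mathcal F$ and $\|f-v\|>2^{J+2}\varepsilon$, then $\Gamma_f(v,w)\ge\lambda\ell$ for some pair in the list.*

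*Proof.* By Markov's inequality, some estimator at size $N$ is within $\varepsilon$ of the true function with probability at least $3/4$, uniformly over $\mathcal F$. By (2), the Kullback–Leibler divergence between the laws of the observation under $h\in\mathcal F$ and under $v$ is at most
$$N\int\frac{(\mathcal Kh-\mathcal Kv)^2}{\mathcal Kv}\,d\mu_Y\le A|h-v|^2 .$$

For $0\le j\le J$, let
$$k_j:=G^{J-j}/(4A),\qquad B_j:=\{h\in\mathcal F:|h-v|^2\le k_j\}.$$
The choice of $G$ gives $B_0=\mathcal F$. Let $\mathcal N_j$ be a maximal subset of $B_j$ with mutual $L^2$ distances larger than $2\varepsilon$. Fano's inequality gives $\frac34\log\#\mathcal N_j\le Ak_j+\log2$, so that
$$\log\#\mathcal N_j\le G^{J-j}\qquad(j<J).$$
If $h\in B_J$, Pinsker's inequality bounds the total variation distance between the laws under $h$ and $v$ by $8^{-1/2}<1/2$. The $\varepsilon$-balls around $h$ and $v$ must then intersect, so $\|h-v\|\le2\varepsilon$.

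Put $\varepsilon_j:=(2^{j+2}-2)\varepsilon$. Then $\varepsilon_0=2\varepsilon$ and $\varepsilon_{j+1}=2\varepsilon_j+2\varepsilon$. For $j<J$ and $u\in\mathcal N_j$, consider the convex set
$$C_{j,u}:=\{h\in\mathcal F:\|h-u\|\le\varepsilon_j\}.$$

Suppose that $C_{j,u}$ does not meet $B_{j+1}$. Let $\bar w$ be the projection of $v$ onto its closure in the Hilbert space generated by $|\cdot|$. For all $f\in C_{j,u}$,
$$\Gamma_f(v,\bar w)\ge|\bar w-v|^2\ge k_{j+1}.$$
As $C_{j,u}$ is bounded, a point $w\in C_{j,u}$ close enough to $\bar w$ satisfies $\Gamma_f(v,w)\ge k_{j+1}/2$ for all $f\in C_{j,u}$. We put this $w$ on the list, with $\ell:=G^{J-j}+\log(2J)$. Then $k_{j+1}/2\ge\lambda\ell$, and the whole list satisfies $\sum e^{-\ell}\le1/2$.

Given $f\in\mathcal F$, let $j$ be the largest index for which $\|f-u\|\le\varepsilon_j$ with some $u\in\mathcal N_j$. The index $0$ has this property. If $j=J$, then $\|f-v\|\le\varepsilon_J+2\varepsilon=2^{J+2}\varepsilon$. If $j<J$, then $C_{j,u}$ cannot meet $B_{j+1}$, since otherwise $f$ would be within $2\varepsilon_j+2\varepsilon=\varepsilon_{j+1}$ of $\mathcal N_{j+1}$. The pair associated with $C_{j,u}$ then has the required gain. $\square$

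The next lemma shows that a calibrated family of linear statistics cannot detect a typical combination of many components, each of which is well below the noise level.

**LEMMA 2.** *Let $m\ge2$ and $\xi:=m^{-1}\Pi_{mg_*}-g_*$. Let $\Phi\subset L^1(g_*d\mu_Y)$ be finite, with $0\in\Phi$ and $\mathbb E\max_{\varphi\in\Phi}\langle\varphi,\xi\rangle\le1$. Let $e_1,\dots,e_D$ satisfy*
$$\Big\|\sum_la_le_l\Big\|_*^2\le s^2\sum_la_l^2\quad\text{for all }a\in\mathbb R^D,\qquad\sum_l|e_l|\le\beta g_* .$$
*Let $\zeta\in\{-1,1\}^D$ be a random vector whose coordinates can be split into $Q$ groups, within each of which they are independent and symmetric. Then $w:=\sum_l\zeta_le_l$ satisfies*
$$\mathbb E\max_{\varphi\in\Phi}|\langle\varphi,w\rangle|\le CQ\sqrt{\log m}\,\big(s\sqrt m+\beta\sqrt{\log(2D)}\big),$$
*where $C$ depends only on $\int g_*\,d\mu_Y$.*

*Proof.* Independently of $\zeta$, let $Y=(Y_1,\dots,Y_T)$ be the points of a Poisson process with intensity $2mg_*$, and let $\epsilon_1,\dots,\epsilon_T$ be independent symmetric signs. The points with positive signs form a copy of $\Pi_{mg_*}$. We may thus write $\langle\varphi,\xi\rangle=U_\varphi+V_\varphi$, where
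$$U_\varphi:=\frac1{2m}\sum_i\varphi(Y_i)-\langle\varphi,g_*\rangle,\qquad V_\varphi:=\frac1{2m}\sum_i\epsilon_i\varphi(Y_i).$$
The variable $\langle\varphi,\xi\rangle$ is centred and its positive part has mean at most one, so $\mathbb E|\langle\varphi,\xi\rangle|\le2$. Since $U_\varphi+V_\varphi$ and $U_\varphi-V_\varphi$ have the same law, $\mathbb E|U_\varphi|\le2$ and $\mathbb E|V_\varphi|\le2$.

Let $\Phi_Y:=\{\varphi\in\Phi:U_\varphi\ge-8\}$. This set contains $0$, and it contains any given $\varphi\in\Phi$ with probability at least $3/4$. Define a seminorm on $\mathbb R^T$ by
$$\|x\|_Y:=\frac1{2m}\max_{\varphi\in\Phi_Y}\Big|\sum_ix_i\varphi(Y_i)\Big| .$$
By the symmetry of the signs,
$$\mathbb E\|\epsilon\|_Y\le2\,\mathbb E\max_{\varphi\in\Phi_Y}V_\varphi\le2(1+8)=18. \tag{7}$$

Let $M$ be the $T\times D$ matrix with entries $e_l(Y_i)/g_*(Y_i)$. Its rows have Euclidean norm at most $\beta$. For independent positive semidefinite $D\times D$ matrices $X_i$ of norm at most $\beta^2$, the matrix Chernoff inequality [23, Th. 5.1.1] states that
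$$\mathbb E\Big\|\sum_i X_i\Big\|\le(e-1)\Big\|\sum_i\mathbb EX_i\Big\|+\beta^2\log D .$$
Applied conditionally on $T$, it gives $\mathbb E\|M\|^2\le4ms^2+\beta^2\log D$. With a suitable $C$ and $\mu:=C(s\sqrt m+\beta\sqrt{\log(2D)})$, the event $\Omega:=\{T\le Cm,\ \|M\|\le\mu\}$ therefore has probability at least $3/4$.

Condition on $Y$ in $\Omega$. Let $\zeta'$ and $M'$ be the coordinates and the columns in one group, and let $Z'$ and $Z$ be standard Gaussian vectors of the appropriate dimensions. Then
$$\mathbb E\|M'\zeta'\|_Y\le\sqrt{\pi/2}\;\mathbb E\|M'Z'\|_Y\le\sqrt{\pi/2}\,\mu\,\mathbb E\|Z\|_Y\le C\mu\sqrt{\log m}\;\mathbb E_\epsilon\|\epsilon\|_Y .$$
The first step is Jensen's inequality. So is the second, because $\mu Z$ is distributed as $M'Z'$ plus an independent centred Gaussian vector. The last step applies the contraction principle [18, Ch. 4],
$$\mathbb E_\epsilon\|(x_i\epsilon_i)_i\|_Y\le\max_i|x_i|\;\mathbb E_\epsilon\|\epsilon\|_Y,$$
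with $x_i=|Z_i|$. Summing over the groups and using (7), we obtain
$$\mathbb E\big[I(\Omega)\|M\zeta\|_Y\big]\le CQ\mu\sqrt{\log m}. \tag{8}$$

Now fix $\zeta$, let $\varphi\in\Phi$ maximize $|\langle\varphi,w\rangle|$, and put
$$X:=\frac1{2m}\sum_i(M\zeta)_i\,\varphi(Y_i)=\frac1{2m}\sum_i\frac{w\varphi}{g_*}(Y_i).$$
By Campbell's theorem, $\mathbb EX=\langle\varphi,w\rangle$. The difference of $X$ and an independent copy is a randomly signed sum over a Poisson process with intensity $4mg_*$. Split that process into two with intensity $2mg_*$. Since $|w|\le\beta g_*$, the contraction principle gives
$$\mathbb E|X-\mathbb EX|\le2\beta\,\mathbb E|V_\varphi|\le4\beta .$$
The event $\Omega\cap\{\varphi\in\Phi_Y\}$ has probability at least $1/2$, and on it $|X|\le\|M\zeta\|_Y$. Hence
$$\tfrac12|\langle\varphi,w\rangle|\le\mathbb E_Y\big[I(\Omega)\|M\zeta\|_Y\big]+4\beta .$$
Averaging over $\zeta$ and using (8) completes the proof. $\square$

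### 7.1. Proof of Theorem 1

Put
$$N:=n^\kappa,\qquad m:=n/r,\qquad L:=m/N,\qquad\Lambda:=\log(2rSn^2).$$
We construct discrepancies for one class $\mathcal F=\mathcal F_s$. The final $\Delta_j$ is the maximum of those constructed for $s=1,\dots,S$. If $R_N(\mathcal F)=0$, then $\mathcal F$ is a single point, because all the laws are mutually absolutely continuous. Such a class needs no tests, so we assume $R_N(\mathcal F)>0$.

*Step 1: parameters.* For $b>0$, Assumption 1 and Carl's inequality [6] imply that the image of the unit ball can be covered by $e^k$ balls of $\|\cdot\|_*$-radius $Ck^{-b}$, for every $k\ge 1$. Hence, with $H:=CN^{1/(2b+1)}$, there is a set $\mathcal N\subset\mathcal F$ such that
$$\log\#\mathcal N\le H,\qquad\min_{v\in\mathcal N}|f-v|^2\le H\quad(f\in\mathcal F). \tag{9}$$
For $b=0$, a single point suffices.

With $\varepsilon$, $G$ and $\lambda$ from Lemma 1, define
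$$\lambda_j:=7^{j-r-1}\lambda\quad(1\le j\le r+1),\qquad\gamma:=\frac{128A}{L\lambda_1}.$$
The inequality $\kappa<\kappa_r$ is equivalent to $\kappa/(2b+1)<r(1-\kappa)$. It implies that $H/L^r$ tends to zero as a power of $n$. Also, $1/\lambda_1=O(G)$ and $G=O(N^{1/J})$. We can therefore fix $J$ so large that, for all large $n$,
$$\gamma\le1,\qquad 2\gamma^rH/\lambda_1+r\gamma\Lambda<1. \tag{10}$$

*Step 2: moves and chains.* The pairs $(w,\ell)$ of Lemma 1 will be called *moves of order $0$* from $v$, with endpoint $w$ and length $\ell$. A *chain of order $i$* is a finite sequence of moves of order $i$, each starting at the endpoint of the preceding one. Its length is the sum of their lengths.

Moves of order $i+1$ are defined recursively. Every non-empty chain of order $i$ from $v$ to $w'$, of length $\ell''$, yields the move
$$\big((v+w')/2,\ \ell''+1\big)$$
from $v$. All endpoints belong to $\mathcal F$, by convexity.

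If the moves of order $i$ from each point satisfy $\sum e^{-\ell}\le1/2$, then the non-empty chains from a given point satisfy $\sum e^{-\ell}\le1$. The moves of order $i+1$ then satisfy $\sum e^{-\ell}\le1/e$. Thus the bound $1/2$ holds for all orders.

*Step 3: the procedure.* Stage $j$ uses moves of order $r-j+1$ and produces a point $v_j\in\mathcal F$. Its *candidates* $(v,\ell)$ are the endpoints and lengths of all chains of that order from $v_{j-1}$, including the empty chain. At stage $1$, the chains may instead start at any point of $\mathcal N$, and $H$ is added to their lengths. In both cases, the candidates satisfy $\sum e^{-\ell}\le2$.

For every candidate $(v,\ell)$ and every move $(w,\ell')$ of order $r-j+1$ from $v$, put
$$h:=w-v,\qquad\varphi:=\frac{\mathcal Kh}{g_*},\qquad t:=\frac{|h|^2}4+\frac{16A(\ell+\ell'+\Lambda)}L .$$
The discrepancy for the class $\mathcal F$ at stage $j$ is the supremum of
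$$N|\langle\varphi,z-g\rangle|/t$$
over these countably many pairs. Note that $\sum e^{-\ell-\ell'}\le1$.

Having seen $z_j$, choose a pilot solution $\tilde f_j\in\mathcal F$ that passes the first $j$ tests. Let $(v_j,\ell_j)$ minimize
$$|\tilde f_j-v|^2+\lambda_j\ell \tag{11}$$
over the candidates. A minimizer exists, because only finitely many candidates have length below any given bound. If there is no pilot solution, let $v_j$ be a fixed element of $\mathcal F$.

The discrepancies are Lipschitz in $f$, so the functions passing the tests form a relatively open subset of $\mathcal F$. All choices can thus be made measurably, by taking the first suitable element of a fixed dense sequence and the first minimizing candidate.

*Step 4: calibration.* Fix the earlier data. Let $0\le g\le Ag_*$ and $z=m^{-1}\Pi_{mg}$. By (2),
$$|\varphi|\le A,\qquad m\int\varphi^2g\,d\mu_Y\le AL|h|^2 .$$
The exponential formula for Poisson processes and the inequality $e^x-1-x\le x^2$, valid for $|x|\le1$, give
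$$\log\mathbb E\exp\big(\pm uLN\langle\varphi,z-g\rangle\big)\le u^2AL|h|^2,\qquad u:=1/(8A).$$
Consequently, for $x>0$,
$$\mathrm P\big(N|\langle\varphi,z-g\rangle|>|h|^2/8+8Ax/L\big)\le2e^{-x}.$$
Take $x=\ell+\ell'+y\Lambda$ with $y\ge1$, and sum over all pairs and all classes. This yields
$$\mathrm P\big(\Delta_j(z,g)>y/2\big)\le2Se^{-y\Lambda}.$$
It follows that $\mathbb E\Delta_j\le1/2+Se^{-\Lambda}/\Lambda\le1$ and $\mathrm P(\Delta_j\ge1)\le1/(rn^2)$. This proves calibration and the second assertion.

*Step 5: accuracy.* Suppose that $f\in\mathcal F$ passes the first $j$ tests. Consider a non-empty chain of order $r-j$ from $v_j$ to $w'$, of length $\ell''\ge1$. Let $w=(v_j+w')/2$ and $\ell'=\ell''+1\le2\ell''$ be the associated move of order $r-j+1$, and let $h=w-v_j$.

Appending this move to the selected candidate gives another candidate. By (11), therefore, $\Gamma_{\tilde f_j}(v_j,w)\le\lambda_j\ell'$. Both $f$ and $\tilde f_j$ pass test $j$, so $|(f-\tilde f_j,h)|\le2t$. Since $w'=v_j+2h$,
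$$
\begin{aligned}
\Gamma_f(v_j,w')&=2\Gamma_{\tilde f_j}(v_j,w)+4(f-\tilde f_j,h)-2|h|^2\\
&\le2\lambda_j\ell'+\gamma\lambda_1(\ell_j+\ell'+\Lambda)\\
&\le6\lambda_j\ell''+\gamma\lambda_j(\ell_j+\Lambda).
\end{aligned}
$$
As $\lambda_{j+1}=7\lambda_j$, we have proved the implication
$$\Gamma_f(v_j,w')\ge\lambda_{j+1}\ell''\quad\Longrightarrow\quad\ell''\le\gamma(\ell_j+\Lambda). \tag{12}$$
It is trivially true for the empty chain as well.

Now let $f\in\mathcal F$ pass all $r$ tests, so that all pilot solutions exist. By (9) and (11), $\ell_1\le2H/\lambda_1$. For $j<r$, the chain selected at stage $j+1$ is at least as good as the empty one, that is,
$$\Gamma_{\tilde f_{j+1}}(v_j,v_{j+1})\ge\lambda_{j+1}\ell_{j+1}.$$
Applying (12) to $\tilde f_{j+1}$ gives $\ell_{j+1}\le\gamma(\ell_j+\Lambda)$.

Suppose that $\|f-v_r\|>2^{J+2}\varepsilon$. Lemma 1 then provides a move $(w',\ell'')$ of order $0$ with $\Gamma_f(v_r,w')\ge\lambda_{r+1}\ell''$. By (12) and (10),
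$$1\le\ell''\le\gamma(\ell_r+\Lambda)\le\gamma^r\ell_1+r\gamma\Lambda<1,$$
which is impossible. Hence every accepted member of $\mathcal F$ is within $3\cdot2^{J+2}R_N(\mathcal F)^{1/2}$ of $v_r$. This proves the first assertion. $\square$

### 7.2. Proof of Theorem 2

Choose $0<\theta<\min\{c,1/2\}$ so small that the numbers
$$\rho:=(2b+1)(r+\theta)+\theta,\qquad\rho':=r(2b+1)+1-2\theta$$
satisfy $\rho/\rho'\le\kappa$. This is possible, since $\rho/\rho'\to\kappa_r$ as $\theta\to0$. Put $a:=\theta/(12\rho)$.

The class will be a sum of orthogonal blocks, indexed by
$$q\in\mathcal Q:=\{2^{(r+1)p}:p\in\mathbb N,\ p\ge p_0\},$$
where $p_0$ is large. For a given $q$, let $d$ be the smallest power of two not less than $q^\theta$, and set
$$t:=d^{-1/3},\qquad\varepsilon_q:=q^{-\theta/24},\qquad k_i:=q^{r+1-i},\qquad D_i:=dk_i\quad(1\le i\le r+1).$$

*Step 1: sign patterns.* Divide $[0,1)$ into $D_i$ equal intervals. These partitions are nested, the finest being that with $i=1$. Given vectors $x_{i,1},\dots,x_{i,D_i}\in\mathbb F_2^{k_i}$ and $\alpha_i\in\mathbb F_2^{k_i}$, let $s_i(\alpha_i)$ be the step function equal to $(-1)^{x_{i,l}\cdot\alpha_i}$ on the $l$-th interval. For a *word* $\alpha=(\alpha_1,\dots,\alpha_i)$ of length $i\le r+1$, put
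$$s_\alpha:=s_1(\alpha_1)\cdots s_i(\alpha_i).$$
For large $q$, the vectors can be chosen so that the following two properties hold.

(a) Distinct words $\alpha,\alpha'$ of equal length satisfy $\big|\int_0^1s_\alpha s_{\alpha'}\big|\le t$.

(b) If $i\le r$ and $\alpha_i$ is uniformly distributed, the $D_i$ values of $s_i(\alpha_i)$ split into $2d$ groups, within each of which they are independent symmetric signs.

To see this, draw the vectors independently and uniformly. For (b), divide them into $2d$ groups of size $k_i/2$. It is enough that the vectors in each group be linearly independent. For a given group, this fails with probability at most $2^{-k_i/2}\le2^{-q/2}$.

For (a), note that $s_\alpha s_{\alpha'}=s_{\alpha+\alpha'}$, and pad $\alpha+\alpha'$ with zeros to length $r+1$. At most $4^{k_i}$ such words have their first non-zero component in position $i$. For each of them, given the vectors at the other positions, the step function takes $D_i$ independent symmetric values. By Hoeffding's inequality, (a) fails with probability at most
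$$\sum_i2\cdot4^{k_i}\exp(-k_id^{1/3}/2).$$
The total failure probability tends to zero as $q\to\infty$.

*Step 2: the class.* Let $j_i=j_i(q)$ be the smallest integer congruent to $i$ modulo $r+1$ such that $2^{j_i}\ge D_1q^{(i-1)/(2b)}$. Passing to the next element of $\mathcal Q$ multiplies the right-hand side by at least $2^{r+1}$. Hence the levels $j_i(q)$ are distinct for distinct pairs $(i,q)$. They satisfy
$$2^{2bj_i}\asymp D_1^{2b}q^{i-1}. \tag{13}$$

Let $U_j$ be the linear isometry that maps the normalized indicator of the $l$-th dyadic interval of length $2^{-j}$ to $\psi_{jl}$. For a word $\alpha$ of length $i$, put
$$h_\alpha:=U_{j_i}s_\alpha,\qquad H_\alpha:=\sum_{l=1}^ih_{(\alpha_1,\dots,\alpha_l)} .$$
Then $\|h_\alpha\|=1$ and, by (4), $\|h_\alpha\|_\infty\le C$. Let $\mathcal C_q$ be the convex hull of $0$ and of all the functions $H_\alpha$. Define
$$\mathcal F:=\Big\{1+\sum_{q\in\mathcal Q}\varepsilon_qu_q:\ u_q\in\mathcal C_q\Big\}.$$
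This class is compact and convex, and it contains the constant $1$. For large $p_0$, its members take values in $[1/2,3/2]$.

*Step 3: the minimax risk.* For a unit vector $h=\sum_la_l\psi_{jl}$, the statistic $n^{-1}\langle\sum_la_l\eta_{jl},\Pi_{ng}\rangle$ is unbiased for $\langle f,h\rangle$. By (5), its variance is at most $C2^{2bj}/n$. We estimate the mutually orthogonal components $\varepsilon_qu_q$ of $f-1$ separately. Put $q_*:=n^{1/\rho}$, so that $q_*^{-\theta/12}=n^{-a}$.

Blocks with $q>q_*$ are estimated by zero. Their total contribution to the risk is at most $C\sum_{q>q_*}\varepsilon_q^2\le Cn^{-a}$.

Blocks with $q<q_*^{1/4}$ are estimated without bias. Each block has dimension at most $D_1$ at each of its levels. By (13), its risk is at most $CD_1^{2b+1}q^r/n\le Cq^{2\rho}/n$. The total contribution is at most $Cn^{-1/2}\le Cn^{-a}$.

It remains to treat $q_*^{1/4}\le q\le q_*$. Every $u_q\in\mathcal C_q$ can be written as $\sum_\alpha\pi(\alpha)h_\alpha$, where the weights are non-negative, sum to at most one over words of each length, and do not increase when a word is extended. By (a),
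$$|\langle u_q,h_\alpha\rangle-\pi(\alpha)|\le t .$$

For words of length $i$, split the process into $\lceil32k_i\log n\rceil$ independent parts of equal size. Let $\hat\pi(\alpha)$ be the median of the unbiased estimators of $\langle u_q,h_\alpha\rangle$ computed from these parts. By (13), the variance of each of them, divided by $t^2$, is at most
$$\frac{C2^{2bj_i}k_i\log n}{n\varepsilon_q^2t^2}\le\frac{Cq^{(2b+1)(r+\theta)+3\theta/4}\log n}n\le Cq_*^{-\theta/4}\log n\le\frac14$$
for large $n$. The inequalities of Chebyshev and Hoeffding then give
$$\mathrm P\big(|\hat\pi(\alpha)-\pi(\alpha)|>2t\big)\le n^{-4k_i}.$$

Call a word *heavy* if it is empty or if $\pi(\alpha)\ge t$. There are at most $1/t\le n$ heavy words of each length. Hence, outside an event of probability $O(n^{-2})$, we have $|\hat\pi(\alpha)-\pi(\alpha)|\le2t$ for all one-step extensions $\alpha$ of heavy words.

Starting from the empty word, retain those one-step extensions of retained words for which $\hat\pi(\alpha)\ge3t$. Outside the exceptional event, induction on the length shows that all retained words are heavy and that all words with $\pi(\alpha)\ge5t$ are retained. At each length, the errors
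$$\delta(\alpha):=\hat\pi(\alpha)I(\alpha\text{ is retained})-\pi(\alpha)$$
thus satisfy $\max|\delta(\alpha)|\le5t$ and $\sum|\delta(\alpha)|\le3$. By (a),
$$\Big\|\sum_{\alpha\text{ of length }i}\delta(\alpha)h_\alpha\Big\|^2\le\sum\delta(\alpha)^2+t\Big(\sum|\delta(\alpha)|\Big)^2\le24t .$$

We estimate $u_q$ by the projection of $\sum_{\alpha\text{ retained}}\hat\pi(\alpha)h_\alpha$ onto $\mathcal C_q$. The risk for the block is at most $C\varepsilon_q^2(t+n^{-2})$. Since $t\le q^{-\theta/3}$, the sum over $q\ge q_*^{1/4}$ is at most $Cq_*^{-\theta/12}=Cn^{-a}$. Altogether, $R_n(\mathcal F)=O(n^{-a})$.

*Step 4: the residuals.* Fix an $r$-stage DP, put $m=n/r$, and let $q$ be the smallest element of $\mathcal Q$ with $q^{\rho'}\ge n$. Draw $\alpha_1,\dots,\alpha_{r+1}$ independently and uniformly, and put
$$f_i:=1+\varepsilon_qH_{(\alpha_1,\dots,\alpha_i)}\in\mathcal F,\qquad z_i:=\mathcal Kf_i .$$
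For every outcome,
$$\|f_{r+1}-f_r\|^2=\varepsilon_q^2\ge c_0n^{-a\rho/\rho'}\ge c_0n^{-\kappa a}.$$
It is now enough to prove that, for all $i<l\le r+1$,
$$\mathrm P\big(\Delta_i(\mathcal Kf_i,\mathcal Kf_l)\ge\tau\big)\to0, \tag{14}$$
uniformly over the DPs.

Condition on all components except $\alpha_i$. This fixes $\Delta_i$, which depends only on $\alpha_1,\dots,\alpha_{i-1}$. Each pattern $s_{(\alpha_1,\dots,\alpha_k)}$ with $k>i$ contains the factor $s_i(\alpha_i)$. Denote the values of this factor by $\zeta_1,\dots,\zeta_{D_i}$, and the corresponding intervals by $I_1,\dots,I_{D_i}$. The residual is
$$w:=\mathcal Kf_i-\mathcal Kf_l=\sum_{\nu=1}^{D_i}\zeta_\nu e_\nu,$$
with the fixed functions
$$e_\nu:=-\varepsilon_q\sum_{k=i+1}^l\mathcal KU_{j_k}\Big(\mathbf 1_{I_\nu}\prod_{k'\le k,\ k'\ne i}s_{k'}(\alpha_{k'})\Big).$$
By (4), (5), (13) and (b), these objects satisfy the conditions of Lemma 2 with $Q=2d$, $\beta\le Cq^{-c}$ and
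$$s^2\le\frac C{D_1^{2b}q^iD_i}=\frac C{D_1^{2b+1}q}\le\frac C{d\,q^{\rho'+2\theta}}\le\frac C{d^3n}.$$
Because $d\asymp q^\theta$ and $\theta<c$, the bound in that lemma is at most
$$\omega_n:=C\big(d^{-1/2}\sqrt{\log n}+d\,q^{-c}\log n\big)\to0. \tag{15}$$

*Step 5: the tests are passed.* Put $\Psi(x):=\Delta_i(g_*+x,g_*)$. By Definition 1, $\Psi$ is a non-negative supremum of affine functions $\langle\varphi,x\rangle-c'$. In all of them $c'\ge0$, because $\Psi(0)=0$. Calibration at $f=1$ gives $\mathbb E\Psi(\xi)\le1$, with $\xi$ as in Lemma 2.

Let $g':=2\mathcal Kf_l-g_*$, so that $0\le g'\le 2g_*$. For large $n$, also $g_*+2w\ge0$. We have
$$(\mathcal Kf_i,\mathcal Kf_l)=\tfrac12(g_*+2w,\ g_*)+\tfrac12(g',g').$$
Joint convexity therefore gives $\Delta_i(\mathcal Kf_i,\mathcal Kf_l)\le\frac12\Psi(2w)$.

For each value of $\alpha_i$ with $\Delta_i(\mathcal Kf_i,\mathcal Kf_l)\ge\tau$, choose one of the affine functions with $2\langle\varphi,w\rangle-c'\ge\tau$, and put $\bar\varphi:=\varphi/(2+2c')$. Then
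$$\langle\bar\varphi,w\rangle\ge\frac{\tau+c'}{4(1+c')}\ge\frac\tau4,\qquad\langle\bar\varphi,\xi\rangle\le\frac{\Psi(\xi)+c'}{2(1+c')}\le\frac{1+\Psi(\xi)}2 .$$
By the second inequality, the finite set $\Phi$ consisting of $0$ and all these $\bar\varphi$ satisfies the condition of Lemma 2. By the first inequality, (15) and Markov's inequality, the conditional probability in (14) is at most $4\omega_n/\tau$. This proves (14).

A union bound over the pairs $i<l$ shows that, for large $n$, some outcome satisfies (6). For that outcome, both $f_r$ and $f_{r+1}$ belong to $\mathcal A(z_1,\dots,z_r)$, which gives the lower bound on $W_{n,r}(\mathcal F)$. $\square$
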